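# A NOTE ON THE ATTAINABLE CONVEX LIMITS ON THE EXCURSIONS OF VECTOR STOCHASTIC APPROXIMATION PROCESSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This note asks which convex limits, expressed in terms of the unknown optimum, can be imposed on the sample paths of a stochastic approximation in several variables. For limits that vary in a Lipschitz manner with the optimum, we give a necessary and sufficient condition.

Let $y(x)$, $x\in R^d$, $d\ge 2$, be an observation with mean $M(x)$ and bounded variance. Suppose that $\nabla M$ is Lipschitz and makes an acute angle with $\theta-x$ at every $x\ne\theta$, so that $\theta$ is the only maximum. Bounds for the variance and the Lipschitz constant are known, but nothing is known about $\theta$. Fix a norm $\|\cdot\|$ and start at $x_0=0$, so that $\|\theta\|$ is the initial error. The Kiefer-Wolfowitz process [10], [1] is

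$$x_{n+1}=x_n+a_n\Gamma p_n, \tag{1}$$

where $p_n$ is the vector of observed difference quotients at the points $x_n\pm c_ne_i$, $\Gamma$ is a symmetric positive definite matrix, and the positive numbers $a_n,c_n$ satisfy

$$\sum a_n=\infty,\qquad \sum a_n^2c_n^{-2}<\infty,\qquad \sum a_nc_n<\infty,\qquad c_n\to0. \tag{2}$$

For scalar $x$, under related hypotheses, Kushner [12] showed that for $\lambda>1$ and $\beta>0$ the event

$$\|x_n-\theta\|\le\lambda\|\theta\|+\beta\quad\text{for all } n \tag{3}$$

can be given probability near one without losing convergence w.p.1. His purpose was to protect a system under adjustment by holding its parameter within a prescribed multiple or function of the initial error. He indicated a method for vector $x$, but did not ask which multiples or functions are then possible.

Let $S(\theta)$ be the set of settings regarded as tolerable when the optimum is $\theta$. We take it to be compact and convex, to contain the starting point, and to be Lipschitz in $\theta$. Everything depends on the condition

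$$S(\theta_1)\cap\cdots\cap S(\theta_d)\cap\operatorname{conv}\{\theta_1,\dots,\theta_d\}\neq\emptyset\quad\text{for all }\theta_1,\dots,\theta_d. \tag{4}$$

If (4) holds and $\alpha>0$, a suitable recursion converges w.p.1 and keeps every iterate and observation point within $\alpha(1+\|\theta\|)$ of $S(\theta)$, with probability as near one as desired, uniformly in $M$. The largest decline of $M(x_n)$ along the path can be made small in the mean at the same time. If (4) fails and $\alpha$ is small, *every* convergent procedure exceeds this margin with probability at least $1/d$ for some smooth concave $M$, even with exact observations. The number $1/d$ cannot in general be increased.

For the limits (3), imposed on the observation points as well as the iterates, the critical multiple is the hyperplane projection constant

$$\Lambda=\sup_H\ \min\{\|Q\|: Q\text{ is a linear projection of }R^d\text{ onto }H\}, \tag{5}$$

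where $H$ runs over the hyperplanes through the origin. Every $\lambda>\Lambda$ can be enforced, and no $\lambda<\Lambda$ can. Thus multiples arbitrarily close to one remain possible exactly when $d=2$ or the norm is Euclidean. We also find the critical multiple of the process (1). For the maximum norm it is $\sqrt d$ with the best $\Gamma$, whereas $\Lambda=2-2/d$.

The closest later results known to us concern particular algorithms. Ivgi, Hinder and Carmon [7] keep stochastic gradient iterates for a convex problem within three times the initial Euclidean error of the starting point, with high probability over a given horizon. Richtárik and Qian [13] give examples in which a gradient step adapted to a non-Euclidean norm increases the distance to the optimum. The geometry used below is classical. Helly's theorem was applied to hyperplane projections by Bohnenblust [2], and for $\lambda=1$ the points of Lemma 1 are the best coapproximations of Franchetti and Furi [5].

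**2. Two lemmas.** Write $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean norm. A *tolerance* is a family of compact convex sets $S(\theta)$, $\theta\in R^d$, each containing $0$, such that for some $L\ge1$

$$|\rho(x,\theta)-\rho(x,\theta')|\le L\|\theta-\theta'\|,\qquad S(0)\subset\{x:\|x\|\le L\}. \tag{6}$$

Here $\rho(x,\theta)$ is the distance from $x$ to $S(\theta)$ in the norm $\|\cdot\|$. It is convex in $x$, and (6) gives

$$\|x\|\le\rho(x,\theta)+L(1+\|\theta\|). \tag{7}$$

LEMMA 1. *A tolerance satisfies* (4) *if and only if, for every $g$ with $\|g\|_*=1$ and every real $t$, there is a point $w=w(g,t)$ such that*

$$\langle g,w\rangle\ge t,\qquad w\in S(\theta)\ \text{ whenever }\ \langle g,\theta\rangle\ge t. \tag{8}$$

*In that case $w$ may be taken to be a Borel function, and for all $\theta$*

$$\rho(w,\theta)\le L(t-\langle g,\theta\rangle)^+,\qquad \|w\|\le L(1+t^+). \tag{9}$$

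PROOF. Assume (4). For $t\le0$ take $w=0$. For $t>0$ consider the compact convex sets $S(\theta)\cap\{x:\langle g,x\rangle=t\}$, where $\langle g,\theta\rangle\ge t$. For any $d$ of these $\theta$, (4) supplies a point $x$ in the corresponding sets $S(\theta)$ with $\langle g,x\rangle\ge t$. Since these sets contain $0$, they contain $tx/\langle g,x\rangle$. The hyperplane has dimension $d-1$, so Helly's theorem gives a point common to the whole family.

If (4) fails for $\theta_1,\dots,\theta_d$, strict separation gives $g$ and $t$ with $\langle g,\theta_i\rangle\ge t$ for all $i$, and $\langle g,x\rangle<t$ on $\bigcap S(\theta_i)$. Then (8) has no solution.

The distance from $\theta$ to the half-space in (8) is $(t-\langle g,\theta\rangle)^+$. With (6), this gives the first inequality in (9). The second follows from it and (7), with $\theta=0$. Thus the solutions of (8) are the points satisfying $\langle g,w\rangle\ge t$ and (9) for all $\theta$. They form a compact convex set, locally bounded and with closed graph as a function of $(g,t)$. Its point of least Euclidean norm is a Borel selection. Q.E.D.

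LEMMA 2. *Let $K>0$, and let $C$ be a nonempty compact convex set disjoint from $\operatorname{conv}\{\theta_1,\dots,\theta_l\}$. There are infinitely differentiable, strongly concave functions $M_1,\dots,M_l$, with $K$-Lipschitz gradients, which coincide on a neighborhood of $C$ and have their maxima at $\theta_1,\dots,\theta_l$ respectively.*

PROOF. By separation and scaling, choose $g$ and $t$ with $\langle g,x\rangle\le t-2$ on $C$ and $\langle g,\theta_i\rangle\ge t+2$ for all $i$. Let $\psi$ be smooth and convex, with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. Put

$$f_i(x)=\langle g,x\rangle-t+\mu(|\theta_i|^2-2\langle\theta_i,x\rangle),\qquad M_i(x)=\langle g,x\rangle-\mu|x|^2-\psi(f_i(x)).$$

For small $\mu>0$, $f_i<-1$ on $C$ and $f_i(\theta_i)>1$. Hence $M_i(x)$ equals $\langle g,x\rangle-\mu|x|^2$ near $C$, and $t-\mu|x-\theta_i|^2$ near $\theta_i$. Since $f_i$ is affine, $M_i$ is strongly concave with bounded Hessian. Multiply all the $M_i$ by the same small positive constant. Q.E.D.

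**3. Assumptions and terminology.** A *procedure* chooses points $u_0=0,u_1,\dots$ and observes $y(u_k)$ at each. Each point is a measurable function of the earlier observations and an independent randomization. For a difference scheme, the list $u_k$ includes both the iterates $x_n$ and the points $x_n\pm c_ne_i$. Let $K>0$ and $\sigma\ge0$ be given. Assume

$$\|\nabla M(x)-\nabla M(x')\|_*\le K\|x-x'\|,\qquad \langle\nabla M(x),\theta-x\rangle>0\quad(x\ne\theta), \tag{10}$$

$$E^{B_k}[y(u_k)-M(u_k)]=0,\qquad E^{B_k}[y(u_k)-M(u_k)]^2\le\sigma^2, \tag{11}$$

where $B_k$ is the $\sigma$-field of everything preceding the observation at $u_k$. The second part of (10) holds, in particular, if $M$ is concave with unique maximum $\theta$. Define the *excess*

$$Z=\sup_k\rho(u_k,\theta)/(1+\|\theta\|).$$

A tolerance is *attainable* if, for every $\alpha>0$, there is a single procedure such that $u_k\to\theta$ w.p.1 and $P[Z>\alpha]\le\alpha$ whenever (10) and (11) hold.

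Let the $i$th component of $p_n$ be the average of $m_n$ quotients $[y(x_n+c_ne_i)-y(x_n-c_ne_i)]/(2c_n)$. In (1), $m_n=1$. This component has conditional bias at most $Kc_n\|e_i\|^2/2$ in absolute value, and conditional variance at most $\sigma^2/(2m_nc_n^2)$. Hence $\eta_n=\|p_n-\nabla M(x_n)\|_*$ satisfies

$$E\eta_n^2\le s_n^2,\qquad s_n=C_0(Kc_n+\sigma c_n^{-1}m_n^{-1/2}), \tag{12}$$

where $C_0\ge\max\|e_i\|$ depends only on the normed space.

When (4) holds, we use the following recursion. If $p_n=0$, put $\gamma_n=0$ and $x_{n+1}=x_n$. Otherwise put

$$g_n=p_n/\|p_n\|_*,\qquad b_n=\epsilon(1+\|x_n\|),\qquad \gamma_n=\min(1,\,a_n\|p_n\|_*/b_n),$$

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nw_n,\qquad w_n=w(g_n,\langle g_n,x_n\rangle+b_n). \tag{13}$$

With $J=3L/\epsilon$, we require, in place of (2),

$$0<\epsilon\le\frac1{2L},\quad 0<a_n\le\frac1{KJ^2},\quad \sum a_n=\infty,\quad \sum a_n(s_n+s_n^2)<\infty,\quad c_n\to0. \tag{14}$$

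REMARK. The target $w_n$ is uphill according to $p_n$, and is nearly tolerable for every $\theta$ which $p_n$ leaves possible. Moving by convex combinations is the device of Frank and Wolfe [6], although here the set to be respected is unknown. A step scale tied to the distance from the starting point is used in [7].

**4. Main result.**

THEOREM 1. *A tolerance is attainable if and only if it satisfies* (4). *More precisely:*

(i) *Assume* (4), (10), (11) *and* (14). *Then the process* (13) *converges to $\theta$ w.p.1, and*

$$EZ\le4L^2\epsilon+C_0\sup c_n+(L/\epsilon)\sum a_ns_n, \tag{15}$$

$$E\sup_{m\le n}\,[M(x_m)-M(x_n)]\le J^2\sum a_ns_n^2. \tag{16}$$

*The two right sides can be made arbitrarily small together.*

(ii) *Let* (4) *fail for $\theta_1,\dots,\theta_d$. Let the observation errors be independent, with any fixed common law satisfying* (11). *There are $\alpha>0$ and smooth, strongly concave functions $M_1,\dots,M_d$ satisfying* (10), *with maxima $\theta_1,\dots,\theta_d$, such that the following holds. Any procedure which, under each $M_i$, has $\theta_i$ as a limit point w.p.1 has $P[Z>\alpha]\ge1/d$ under at least one $M_i$.*

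PROOF. (i) Write $r_n=\rho(x_n,\theta)$ and $\Theta=1+\|\theta\|$. Suppose $p_n\neq0$. By (10), $\langle p_n,\theta-x_n\rangle\ge-\eta_n\|\theta-x_n\|$. Therefore (9) gives

$$\rho(w_n,\theta)\le Lb_n+L\eta_n\|\theta-x_n\|/\|p_n\|_*.$$

Now $\gamma_n/\|p_n\|_*\le a_n/b_n$, and $\|\theta-x_n\|\le\Theta(1+\|x_n\|)=\Theta b_n/\epsilon$. By convexity,

$$r_{n+1}\le(1-\gamma_n)r_n+\gamma_nLb_n+(L/\epsilon)\Theta a_n\eta_n.$$

By (7) and (14), $Lb_n\le r_n/2+2L^2\epsilon\Theta\le\max(r_n,4L^2\epsilon\Theta)$. Thus

$$r_{n+1}\le\max(r_n,4L^2\epsilon\Theta)+(L/\epsilon)\Theta a_n\eta_n,$$

which also holds if $p_n=0$. Since $r_0=0$, induction gives

$$\sup_n r_n/\Theta\le4L^2\epsilon+(L/\epsilon)\sum a_n\eta_n. \tag{17}$$

The observation points at stage $n$ are within $C_0c_n$ of $x_n$. Hence (15) follows from (12).

Next put $\tau_n=\gamma_nb_n=\min(b_n,a_n\|p_n\|_*)$. By (9), $\|w_n-x_n\|\le3L(1+\|x_n\|)=Jb_n$. Together with (8), this yields

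$$\|x_{n+1}-x_n\|\le J\tau_n,\qquad \langle p_n,x_{n+1}-x_n\rangle\ge\tau_n\|p_n\|_*.$$

By (10),

$$M(x_{n+1})-M(x_n)\ge\tau_n\|p_n\|_*-J\tau_n\eta_n-KJ^2\tau_n^2/2.$$

We have $KJ^2\tau_n^2\le\tau_n^2/a_n\le\tau_n\|p_n\|_*$, and $J\tau_n\eta_n\le\tau_n^2/(4a_n)+J^2a_n\eta_n^2$. Consequently

$$M(x_{n+1})-M(x_n)\ge\tfrac14\tau_n\|p_n\|_*-J^2a_n\eta_n^2. \tag{18}$$

Summation proves (16).

With probability one, $\sum a_n(\eta_n+\eta_n^2)<\infty$. Fix such a path. By (17) and (7), $x_n$ is bounded. By (18), $M(x_n)+J^2\sum_{j<n}a_j\eta_j^2$ is nondecreasing and bounded, so $M(x_n)$ converges and $\sum\tau_n\|p_n\|_*<\infty$.

Suppose that $\|\nabla M(x_n)\|_*>2\mu>0$ for all large $n$. For each such $n$, either $\eta_n>\mu$ or $\|p_n\|_*>\mu$. The sum of $a_n$ over indices of the first kind is finite. So is the sum over indices of the second kind, since there $\tau_n\|p_n\|_*\ge\min(\epsilon\mu,a_n\mu^2)$ and $a_n$ is bounded. This contradicts $\sum a_n=\infty$.

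A subsequence of $x_n$ therefore tends to a zero of $\nabla M$, which must be $\theta$. Hence $M(x_n)\to M(\theta)$. By (10), $M$ increases strictly along segments directed to $\theta$, so its maximum is unique. Since $x_n$ is bounded, $x_n\to\theta$.

Finally, take $a_n=1/(KJ^2)$, $c_n=c/(n+1)^2$ and $m_n=\lceil c_n^{-4}\rceil$. Then $s_n\le C_0(K+\sigma)c_n$, and (14) holds. Choosing first $\epsilon$ and then $c$ small makes the right sides of (15) and (16) as small as desired. Attainability follows from Markov's inequality.

(ii) Let $C$ be the set of $x$ with $\rho(x,\theta_i)\le\alpha(1+\|\theta_i\|)$ for all $i$. By compactness, $C$ misses the convex hull of the $\theta_i$ for some $\alpha>0$. Take the $M_i$ of Lemma 2, and run the procedure on each with the same errors and the same randomization.

The $d$ runs coincide up to and including the first point $u$ outside $C$. Such a point exists w.p.1, since $C$ is closed and $\theta_1\notin C$. For some $i$, $\rho(u,\theta_i)>\alpha(1+\|\theta_i\|)$. The $d$ probabilities of $Z>\alpha$ therefore add to at least one. In particular the tolerance is not attainable. Q.E.D.

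**5. Multiples of the initial error.** Let $A(\lambda,\beta)$ be the event that $\|u_k-\theta\|\le\lambda\|\theta\|+\beta$ for all $k$. Since $u_0=0$, only $\lambda\ge1$ is of interest.

THEOREM 2. (i) *If $\lambda>\Lambda$, $\beta>0$ and $\delta>0$, there is a process* (13) *which converges w.p.1 and has $P[A(\lambda,\beta)]\ge1-\delta$ whenever* (10) *and* (11) *hold.*

*Now let the errors be as in Theorem* 1(ii), *let $\beta\ge0$, and consider any procedure having $\theta$ as a limit point w.p.1 for every smooth, strongly concave $M$ satisfying* (10).

(ii) *If $1\le\lambda<\Lambda$, then $P[A(\lambda,\beta)]\le1-1/d$ for some such $M$.*

(iii) *For the maximum norm and $0<\zeta\le1$, some such $M$ has*

$$P[A(2-\zeta,\beta)]\le\exp(-\zeta\lfloor\zeta d/4\rfloor/5).$$

PROOF. For $\lambda\ge1$, the balls $S_\lambda(\theta)=\{x:\|x-\theta\|\le\lambda\|\theta\|\}$ form a tolerance with $L=\lambda+1$. We show that it satisfies (4) exactly when $\lambda\ge\Lambda$. The projections onto the kernel of $g$ are the maps $Qx=x-\langle g,x\rangle v$ with $\langle g,v\rangle=1$.

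If $\lambda\ge\Lambda$, choose $v$ with $\|Q\|\le\lambda$. For $s=\langle g,\theta\rangle\ge t>0$,

$$\theta-tv=(t/s)Q\theta+(1-t/s)\theta$$

has norm at most $\lambda\|\theta\|$. Thus $w(g,t)=t^+v$ solves (8). Conversely, if $w$ solves (8) with $t=1$, so does $v=w/\langle g,w\rangle$. Then $\|Q\theta\|\le\lambda\|\theta\|$ when $\langle g,\theta\rangle=1$, and hence for all $\theta$, by homogeneity and continuity.

Part (i) follows from Theorem 1(i), applied to $S_\Lambda$. For (ii), take $\lambda<\lambda'<\Lambda$ and points $\theta_i$ at which $S_{\lambda'}$ violates (4). None of them is zero. The violation persists when they are multiplied by a common positive number, so we may assume $(\lambda'-\lambda)\|\theta_i\|\ge\beta$. Apply Theorem 1(ii).

For (iii), put $l=\lfloor\zeta d/4\rfloor$ and $\lambda'=2-19\zeta/20$, and take $R>20\beta/\zeta$. For each set $I$ of $l$ indices, let $\theta_I$ have coordinates $-R$ on $I$ and $R$ elsewhere. Let $C$ consist of the $x$ with $\|x\|\le3R$ whose mean coordinate is at most $R(1-11\zeta/20)$. Every $\theta_I$ has mean coordinate at least $R(1-\zeta/2)$, so Lemma 2 applies. As before, all the runs have the same first point $u$ outside $C$.

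The event $A(2-\zeta,\beta)$ for $\theta_I$ requires $\|u-\theta_I\|\le\lambda'R$. If this holds for any $I$, then $\|u\|\le(\lambda'+1)R\le3R$. Let $\phi$ be the fraction of coordinates of $u$ not exceeding $(\lambda'-1)R$. Since $u\notin C$,

$$1-11\zeta/20<\lambda'+1-2\phi,$$

so $\phi<1-\zeta/5$. A successful $I$ must consist of such coordinates. The fraction of successful $I$ is thus at most $\phi^l\le e^{-\zeta l/5}$. Take expectations. Q.E.D.

REMARK. Bohnenblust [2] proved that $\Lambda\le2-2/d$ for every norm. Equality holds for the maximum norm and the $l_1$ norm (see [11], Section 1). For $d\ge3$, $\Lambda=1$ if and only if the norm comes from an inner product (Kakutani [9], James [8]).

For the $l_p$ norm, $1<p<\infty$, let $C_p$ be the norm of $f\mapsto f-Ef$ on $L^p[0,1]$, computed by Franchetti [4]. For example, $C_4=1.2115\ldots$. This operator has norm at most $C_p$ on every probability space, and its norm on $d$ equally likely points tends to $C_p$ (see [15], Section 1). The choice $v_i=\operatorname{sgn}(g_i)|g_i|^{1/(p-1)}$ turns $Q$, on the support of $g$, into this operator for $f_i=x_i/v_i$ with weights $g_iv_i=|v_i|^p$. Hence $\Lambda\le C_p$. When all $g_i$ are equal, averaging over permutations shows that this choice is best. Hence $\Lambda\to C_p$ as $d\to\infty$.

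We now compare the process (1). Let $\kappa$ be the ratio of the largest to the smallest value of $\|x\|$ on the ellipsoid $\langle x,\Gamma^{-1}x\rangle=1$. Its minimum over $\Gamma$ is the Banach-Mazur distance to Euclidean space, which is $d^{|1/2-1/p|}$ for the $l_p$ norm.

THEOREM 3. *Consider the process* (1) *under* (11), *and let $\beta,\delta>0$.*

(i) *If $\lambda>\kappa$, there are sequences satisfying* (2) *for which $P[A(\lambda,\beta)]\ge1-\delta$ for all $M$ satisfying* (10).

(ii) *If $1\le\lambda<\kappa$, then for any sequences satisfying* (2) *there is a strongly concave $M$ satisfying* (10) *with $P[A(\lambda,\beta)]\le\delta$.*

PROOF. In this proof we move the origin to $\theta$. Lengths $|\cdot|$, angles and gradients refer to the inner product $(x,x')=\langle x,\Gamma^{-1}x'\rangle$. Then (1) reads

$$x_{n+1}=x_n+a_n[\nabla M(x_n)+h_n+\xi_n],$$

where $|h_n|\le C_1c_n$, and the $\xi_n$ are martingale differences with conditional second moments at most $C_1c_n^{-2}$. The constants $C_j$ depend only on $K,\sigma,\Gamma$ and the normed space.

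(i) Take $c_n\le1$. Let $D=1+|x_0|$, and let $N$ be the first $n$ with $|x_n|>2D$. For $n<N$, (10) gives

$$|x_{n+1}|^2-|x_n|^2\le2a_n(x_n,\xi_n)+C_2D^2(a_nc_n+a_n^2+a_n^2|\xi_n|^2).$$

With $V=\sum a_n^2c_n^{-2}$, Doob's inequality yields

$$E\sup_{n\le N}(|x_n|^2-|x_0|^2)\le C_3D^2\Big(V^{1/2}+V+\sum a_nc_n\Big).$$

Fix $0<\zeta<1$, and multiply the $a_n$ by a sufficiently small constant. With probability at least $1-\delta$, uniformly in $M$ and $x_0$, we then have $|x_n|\le|x_0|+\zeta D$ for all $n\le N$. This forces $N=\infty$, and gives $\|x_n\|\le\kappa(1+\zeta)\|x_0\|+C_4\zeta$. It suffices to have chosen $\zeta$ and $\sup c_n$ small.

(ii) Gradient paths of convex functions can wind about the optimum [3]. We construct one that turns with almost no loss of radius.

Choose $v,v'$ with $|v|=|v'|=1$ and $\|v'\|=\kappa\|v\|$, making an angle $0<\phi\le\pi/2$. In their plane let $v_j$ be the unit vector at angle $j\phi/l$ from $v$, so that $v_0=v$ and $v_l=v'$. Let $\nu_j$ be $v_j$ turned backward through a right angle. Put $z_j=\cos^j(\phi/l)\,v_j$. Then $z_{j-1}-z_j$ is a positive multiple of $\nu_j$, and $z_l\to v'$ as $l\to\infty$. Define

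$$M(x)=-\tfrac12\sum_{j=1}^l\mu^j[(\nu_j,x)^+]^2-\tfrac12\mu^{l+1}|x|^2.$$

For $0<\mu\le\frac12$, $M$ is strongly concave and its gradient is $2\mu$-Lipschitz. Take $\mu$ so small that (10) holds and $2\mu\sup a_n\le1$. Each map $T_nx=x+a_n\nabla M(x)$ is then nonexpansive for $|\cdot|$.

Given $T>0$, divide an initial stretch of the indices into $l$ consecutive blocks, with $T\le\mu^j\sum a_n\le T+1$ in the $j$th block. On the segment from $z_{j-1}$ to $z_j$, the terms of $M$ with index less than $j$ have zero gradient, and the $j$th term has gradient $\mu^j(z_j-x)$. The remaining terms contribute at most $2\mu^{j+1}$ in length.

In the $j$th block, compare $T_n$ with the map $x\mapsto x+a_n\mu^j(z_j-x)$. Started at $z_{j-1}$, the latter maps keep the point on the segment and bring it within $e^{-T}$ of $z_j$. Along that path the discrepancies between the maps add to at most $2\mu(T+1)$. By nonexpansiveness, the $T_n$ of all $l$ blocks carry $v$ to a point $z$ with

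$$|z-z_l|\le l[e^{-T}+2\mu(T+1)].$$

Choose $l$, then $T$, then $\mu$, so that $\|z\|>\lambda\|v\|$.

The $T_n$ are positively homogeneous, so they carry $x_0=Rv$ to $Rz$. The actual iterate at that time differs from $Rz$ by at most the finite sum $\sum a_n|h_n+\xi_n|$ over the blocks. The mean of this sum is bounded independently of $R$. Hence $P[A(\lambda,\beta)]\to0$ as $R\to\infty$. Q.E.D.

**6. Remarks.** Condition (4) is easily checked for other limits. The tolerance $\{x:\|x\|\le\|\theta\|\}$ is attainable in every norm: take the $\theta_i$ of least norm. Thus, apart from the margin, the adjustment need never exceed the one finally required. On the other hand, no $\lambda$ allows each coordinate to be held within $\lambda$ times *its own* initial error, since then $S(e_1)\cap S(e_2)=\{0\}$.

For the maximum norm and a Lipschitz function $F(r)\ge r$, the limit $\|x-\theta\|\le F(\|\theta\|)$ is attainable if and only if $F(r)\ge(2-2/d)r$ for every $r$. Sufficiency follows by comparison with $S_\Lambda$. For necessity take $\theta_i=r(1,\dots,1)-2re_i$. A point of their convex hull has mean coordinate $r(1-2/d)$, while a point tolerable for all of them has every coordinate at most $F(r)-r$.

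The number $1/d$ in Theorem 1 is best possible. Use the maximum norm, read indices modulo $d$, and define a tolerance by

$$\|x\|\le2+\|\theta\|,\qquad x^{(l+1)}\le\frac1{2d}+8d\|\theta-e_l\|\quad(l=1,\dots,d),$$

where $x^{(l)}$ is the $l$th coordinate. It violates (4) at $e_1,\dots,e_d$. The $l$th constraint is redundant unless $\|\theta-e_l\|<1/(2d)$; in that case call $\theta$ *near* $e_l$. Let $S^j$ be obtained by omitting the $j$th constraint. For each $\theta$, $S^j(\theta)=S(\theta)$ for at least $d-1$ values of $j$.

Each $S^j$ satisfies (4). Given $\theta_1,\dots,\theta_d$, let $I$ be the set of $l\ne j$ such that some $\theta_i$ is near $e_l$. If $I$ is empty, the $\theta_i$ of least norm is a common point. Otherwise some $l\in I$ has $l-1\notin I$, and a $\theta_i$ near $e_l$ is a common point. Choosing $j$ uniformly at random and applying (13) to $S^j$ therefore gives $P[Z>\alpha]\le1/d+\alpha$, for any prescribed $\alpha>0$.

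The replications in (13) need not spoil the rate of convergence. Suppose also that $M(\theta)-M(x)\le\|\nabla M(x)\|_*^2/(2K_0)$ for a known $K_0\in(0,K]$, as holds under strong concavity. Take $a_n=a=1/(KJ^2)$, $c_n=cq^n$ and $m_n=\lceil c_n^{-4}\rceil$, where $(1-aK_0/4)^{1/2}<q<1$. The bounds (15) and (16) can still be made small. Moreover $p_n\to0$ w.p.1, so eventually $\tau_n=a\|p_n\|_*$. For $G_n=M(\theta)-M(x_n)$, (18) then gives

$$G_{n+1}\le(1-aK_0/4)G_n+2J^2a\eta_n^2.$$

Since $E\eta_n^2=O(q^{2n})$, iteration yields $G_n=O_p(q^{2n})=O_p(N^{-1/2})$, where $N$ is the number of observations used. This is the minimax exponent for smooth, strongly concave functions (Shamir [14]).

Finally, $M$ may have other local maxima. Suppose that the second part of (10) holds only where $\rho(x,\theta)\le\alpha(1+\|\theta\|)$. On the event that the right side of (17) is at most $\alpha$, the same induction keeps $x_n$ in this convex region, which contains $\theta$. The convergence proof then gives $x_n\to\theta$ almost surely on that event, whose probability can be made arbitrarily near one.
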